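# Routed Indices: Learning Near-Optimal Recall Systems under Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recall system maps the features of an instance to a short list of candidate categories. For arbitrary data over $m$ features, the best published polynomial-time learners may return about $m^{1/3}$ times as many false positives as the best index. We show that a polylogarithmic factor suffices when the features are drawn from a mixture of polynomially many product distributions, or of other distributions whose feature counts concentrate. The labels are arbitrary, and the components need not be known, separated or identifiable. For every fixed $\epsilon>0$, the factor drops to $1+\epsilon$ in quasi-polynomial time. Both guarantees allow an inverse-polynomial additive loss in the two error rates. Our systems first route an instance to a cell and then apply a rule learned for that cell. An ordinary index cannot be learned with these guarantees in polynomial time unless NP $\subseteq$ BPP. The same bounds follow for agnostic learning of disjunctions under mixtures of product distributions.

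## 1 Introduction

When there are very many categories, it is too expensive to apply a classifier for each of them. Madani, Greiner, Kempe and Salavatipour [MGKS07] proposed learning an *index* from features to categories, and classifying only among the categories that it retrieves. They proved that the best index is hard to approximate, yet they found good indices quickly on text. They asked which properties of realistic problems account for this.

The worst case has since become better understood. Index learning is a form of Red-Blue Set Cover, and it contains the agnostic learning of disjunctions. With $m$ features, the best published polynomial-time factors for both problems are about $m^{1/3}$ [CMV23, ABS10]. Much more is known for a product distribution, for a mixture of a few of them, and for a distribution that is invariant under permuting the features [KKMS08, BOW10, FK15]. None of these describes a corpus with thousands of topics.

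We treat mixtures of $T$ topics, where $T$ may be any polynomial in $m$. Within a topic, the features may be independent, or may be the words and short phrases of a text with independent words. The precise condition is in Sec. 2.1. Nothing is assumed about the labels. Up to an additive $\delta$ in both error rates, we prove the following.

1. In polynomial time, we can match the recall of any index with only polylogarithmically more false positives.
2. One partition of the instance space, learned without labels, can serve all categories. The number of index entries touched is then within a polylogarithmic factor of the shortest average candidate list of any index with that recall.
3. In quasi-polynomial time, the factor in (1) becomes $1+\epsilon$ for any fixed $\epsilon>0$.

False positives are hard to minimize because their cost is not additive. Many features may tend to occur together, and the best index can exploit this. We cut the instance space into *cells* in which, simultaneously for every set of features, the cost is nearly additive until it saturates. Index learning then becomes set cover. The main step is to find such cells without learning the mixture.

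Our results do not improve the bounds for arbitrary distributions. The polynomials in our running times have high degree, and we report no experiments.

In Sec. 2, we define the problem, state the results, and give and analyze the algorithm that finds the cells. Sec. 3 proves the performance guarantees. Related work is in Sec. 4, and Sec. 5 concludes.

## 2 Routing and Indexing

Let $\mathcal F$ be a set of $m$ features and $\mathcal C$ a set of categories. An instance $x=\langle F_x,Y_x\rangle$ has active features $F_x\subseteq\mathcal F$ and true categories $Y_x\subseteq\mathcal C$. We allow $Y_x=\emptyset$. For $V\subseteq\mathcal F$, write
$$N_V(x)=|F_x\cap V|.$$

Instances are drawn independently from an unknown distribution. A system that retrieves the set $\tilde Y_x$ has
$$\mathrm{fn}=E|Y_x\setminus\tilde Y_x|,\qquad \mathrm{fp}=E|\tilde Y_x\setminus Y_x|,\qquad \mathrm{size}=E|\tilde Y_x|.$$
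An *ordinary index* gives each category $c$ a set $S_c\subseteq\mathcal F$, and retrieves $c$ iff $N_{S_c}(x)>0$.

A *test* has the form $N_V(x)\le a$ or $N_V(x)>a$, with $a\in\{0,\dots,m\}$. A *router* is a list of rules, each a conjunction of tests, whose last rule is always true. Each rule defines a cell, and an instance goes to the cell of the first rule that it satisfies.

A *routed index* has a router for each category and a set of edges $(c,Q,f)$. Here $Q$ is a cell of the router for $c$, and $f$ is either a feature or a default feature $\top$ that is always active. The edge *fires* on $x$ if $x$ goes to $Q$ and $f$ is active in $x$. A category is retrieved iff one of its edges fires. The *work* is the expected number of edges that fire, so it is at least the size.

### 2.1 Problem Formulation and Complexity

Given $\theta\ge0$, let $\mathrm{fp}^*(\theta)$ and $\mathrm{size}^*(\theta)$ be the least fp and the least size among ordinary indices with $\mathrm{fn}\le\theta$. We assume that such an index exists.

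A distribution on feature sets is *$K$-concentrated*, for $K\ge1$, if for every $V\subseteq\mathcal F$ there is a number $\rho(V)$ with
$$\Pr\big[\,|\sqrt{N_V}-\rho(V)|>u\,\big]\le 2e^{-u^2/K}\qquad\text{for all }u\ge0.$$
A *$(T,K)$-mixture* is a mixture of at most $T$ such distributions. Every distribution is $m$-concentrated, so we take $K\le m$. The learner is given $T$ and $K$, and no other information about the mixture.

**Lemma 2.1** *The following distributions are $1$-concentrated:*

*(a) independent features, also when their negations are added as features;*

*(b) the set of words in a fixed-length sequence of independent words;*

*(c) a uniformly random set of a fixed size.*

*If the features in (b) are the phrases of at most $r$ consecutive words, the distribution is $8r^5$-concentrated.*

**Proof.** In (a), $N_V$ is a sum of independent indicators, some possibly constant. In (b) and (c), it is a sum of negatively associated indicators [DR98]. So in each case the Chernoff bounds hold: with $\lambda=EN_V$, the tail beyond $z$ on either side of $\lambda$ has probability at most $\exp(-(z\ln(z/\lambda)-z+\lambda))$. Since $\ln(z/\lambda)\ge2-2\sqrt{\lambda/z}$, this is at most $\exp(-(\sqrt z-\sqrt\lambda)^2)$. Take $\rho(V)=\sqrt\lambda$.

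For phrases, changing one word changes $N_V$ by at most $r^2$, and the event $N_V\ge b$ is certified by $rb$ words. Talagrand's inequality [Tal95] gives, for integers $0\le a<b$,
$$\Pr[N_V\le a]\Pr[N_V\ge b]\le e^{-(b-a)^2/(4r^5b)}\le e^{-(\sqrt b-\sqrt a)^2/(4r^5)}.$$
Let $\rho(V)^2$ be an integer median, and use $\min(1,4e^{-z})\le2e^{-z/2}$. $\square$

If document lengths vary, each pair of a topic and a length counts as one component. Throughout, $0<\delta\le1/2$ and
$$M=\max\{m,\ T,\ |\mathcal C|,\ \lceil8/\delta\rceil\}\ \ge16.$$

The mixture assumption does not make ordinary indices easy to find. This is a direct consequence of known hardness.

**Theorem 2.2** *Fix $\epsilon>0$. Unless NP $\subseteq$ BPP, no algorithm running in time $\mathrm{poly}(M)$ outputs, with probability $1-\delta$, an ordinary index with $\mathrm{fn}\le\delta$ and $\mathrm{fp}\le2^{\log^{1-\epsilon}M}\,\mathrm{fp}^*(0)+\delta$. This holds even for one category and a mixture of $T$ product distributions.*

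**Proof.** Red-Blue Set Cover asks for sets that cover all blue elements and as few red elements as possible. With $m$ sets, it is NP-hard to approximate within $2^{\log^{1-\epsilon/2}m}$, even if every set has three elements [DS04, CDKM00].

Make each set a feature. Make each of the $T\le3m$ elements an instance, which belongs to the category iff it is blue. The uniform distribution on these instances is a mixture of $T$ point masses, and point masses are product distributions. For $\delta=1/(2T)$, the index must cover every blue element. Its number of red elements is at most $2^{\log^{1-\epsilon}M}$ times the optimum, plus $1/2$, and $M=O(m)$. $\square$

Our main results show that routing removes this obstacle.

**Theorem 2.3** *Suppose that $F_x$ is drawn from a $(T,K)$-mixture. The labels may depend on $F_x$ in any way. Given $\theta$ and $\delta$, each of the following can be learned with probability at least $1-\delta$, using $\mathrm{poly}(M)$ time and samples.*

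*(1) A routed index with $\mathrm{fn}\le\theta+\delta$ and*
$$\mathrm{fp}\le O\big(K(\log M\log\log M)^2\big)\cdot\mathrm{fp}^*(\theta)+\delta.$$

*(2) If $|Y_x|\le y$ always, a routed index with $\mathrm{fn}\le\theta+\delta$ and*
$$\mathrm{work}\le O\big(K(\log M_0\log\log M_0)^2\big)\cdot\mathrm{size}^*(\theta)+\delta,$$
*where $M_0=\max\{m,T,y,\lceil8/\delta\rceil\}$. All categories share one router, which is learned without labels and has at most $M_0^9$ tests.*

In (2), neither the factor nor the bound on routing time depends on the number of categories.

**Theorem 2.4** *Under the assumption of Theorem 2.3, and for $0<\epsilon\le1$, one can learn with probability at least $1-\delta$ a randomized retrieval rule with*
$$\mathrm{fn}\le\theta+\delta,\qquad\mathrm{fp}\le(1+\epsilon)\,\mathrm{fp}^*(\theta)+\delta.$$
*The number of samples, and the time to learn and to apply the rule, are $\exp(\tilde O(K\epsilon^{-1}\log^4M))$.*

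Here $\tilde O(z)$ means $z\cdot\mathrm{polylog}(z)$.

### 2.2 Algorithms

The algorithm works on a subset of a training sample of $n$ instances. It has two parameters, an integer *order* $t\ge1$ and a *slack* $0<\eta\le1$. Set
$$h=2\lceil\log_2(4t\log_2M)\rceil,\qquad w_j=\big\lceil\sqrt{12Kj\ln M}\,\big\rceil,\qquad \Lambda=\frac{51(2h+1)^2K\ln M}{\eta}.$$
Since $w_j^2\le24Kj\ln M$, for every $j\ge1$ we have
$$j\Lambda\ \ge\ 3+\frac2\eta\,(2h+1)^2w_j^2.\tag{1}$$

For a nonempty set $Q$ of training instances, $\Pr_Q$ and $E_Q$ refer to a uniformly random member of $Q$, and $p_Q(f)=\Pr_Q[f\in F_x]$. For a tuple $A\in\mathcal F^j$, let $Q_A$ consist of the members of $Q$ in which all features of $A$ are active. The tuple is *frequent* in $Q$ if $|Q_A|\ge M^{-3j}|Q|$.

We call $Q$ *tame* if every frequent tuple $A$ of length $1\le j\le t$ satisfies
$$\sum_{f\in\mathcal F}\big(p_{Q_A}(f)-(1+\eta)p_Q(f)\big)_+\ \le\ j\Lambda,\tag{2}$$
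where $z_+=\max(z,0)$. This can be checked in time $m^t\,\mathrm{poly}(m,n,t)$. Nevertheless, it controls all $2^m$ feature sets: for every $S\subseteq\mathcal F$ and every such $A$,
$$E_{Q_A}N_S\ \le\ (1+\eta)E_QN_S+j\Lambda.\tag{3}$$

The algorithm in Fig. 1 removes tame sets one at a time. To find one, it repeatedly splits a set that is not tame into two overlapping parts. The overlap is wide enough that each mixture component lies almost entirely in one part. It is also light enough that the search stays small. This way of splitting is the multifilter of [DKS18].

```
Algorithm Router(P)
 1. While FindCell(P) returns a rule:
      append the rule to the router, and
      remove from P the instances that satisfy it.
 2. Append the rule "true".

Subroutine FindCell(P)
 Explore a binary tree with root P. At a node Q:
 1. If |Q| < n/M^4, discard Q.
 2. Else, if Q is tame, stop and return the conjunction
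    of the tests on the path from the root to Q.
 3. Else, split Q:
  3.1 Take a frequent tuple A, of length j, violating (2).
  3.2 V ← { f : p_{Q_A}(f) > (1+η) p_Q(f) },  λ ← E_Q N_V,
      u_i ← ⌈√(λ+1)⌉ + 2 i w_j   for i = 0,...,h.
  3.3 Choose i < h such that the children
        Q⁻ = { x ∈ Q : N_V(x) ≤ (u_{i+1})² }
        Q⁺ = { x ∈ Q : N_V(x) > (u_i)² }
      satisfy |Q⁻|² + |Q⁺|² ≤ |Q|².
 If no node remains, report failure.
```
*Figure 1: Learning a router. A split made with a tuple of length $j$ is said to have order $j$.*

We identify a cell with the members of $P$ that are routed to it. All cells except the last are tame.

### 2.3 Running Time and Convergence

The first two lemmas hold for arbitrary data.

**Lemma 2.5** *The index $i$ in step 3.3 exists. In a split of order $j$, both children have size at most $(1-M^{-4j})|Q|$.*

**Proof.** Put $s=M^{-4j}$, $a=\lambda+1$ and $b=(1+\eta)\lambda+j\Lambda-1$. Markov's inequality gives
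$$\Pr\nolimits_Q[N_V\le a]\ge\frac1{\lambda+1}\ge s.$$
Because $A$ violates (2), we have $E_{Q_A}N_V>b+1$. As $N_V\le m$, it follows that $\Pr_{Q_A}[N_V\ge b]\ge1/m$. Since $A$ is frequent, $\Pr_Q[N_V\ge b]\ge s$.

Let $R=(2h+1)w_j$. By (1),
$$(\sqrt a+R)^2\le(1+\eta)a+(1+1/\eta)R^2\le b.$$
Hence $\sqrt a\le u_0$ and $u_h<\sqrt a+R\le\sqrt b$. Writing $\varphi_i=\Pr_Q[N_V\le u_i^2]$, we obtain
$$s\le\varphi_0\le\dots\le\varphi_h\le1-s.$$
The children have relative sizes $\varphi_{i+1}$ and $1-\varphi_i$, which proves the second claim.

Suppose that $\varphi_{i+1}^2+(1-\varphi_i)^2>1$ for every $i<h$. Then
$$\varphi_{i+1}>\sqrt{\varphi_i}\qquad\text{and}\qquad1-\varphi_{i+1}<(1-\varphi_i)^2.$$
We chose $h$ so that $2^{h/2}\ge\log_2(1/s)$. The first inequality therefore gives $\varphi_{h/2}>1/2$. The second then gives $1-\varphi_h<2^{-2^{h/2}}\le s$, a contradiction. $\square$

**Lemma 2.6** *A path explored by FindCell contains at most $M^{4j+1}$ splits of order $j$. Router runs in time $M^{O(t)}\mathrm{poly}(n)$. It produces at most $M^4$ tame cells and at most $\sum_{j\le t}M^{4j+5}$ tests.*

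**Proof.** Only nodes of size at least $n/M^4$ are split. By Lemma 2.5, a path therefore has at most $1+4M^{4j}\ln M\le M^{4j+1}$ splits of order $j$. This bounds the depth of the tree.

The sum of the squared sizes of the nodes at any one depth is at most $n^2$. So at most $M^8$ nodes at each depth escape being discarded. Finally, each successful call to FindCell removes at least $n/M^4$ instances. $\square$

The mixture assumption is used only in the next lemma.

**Lemma 2.7** *Let $\nu$ be a $(T,K)$-mixture, and let $\mathcal E$ be an event such that $\Pr[\mathcal E\text{ and }F_x=F]\le\nu(F)$ for all $F$. Draw $n\ge M^{24t+3}$ instances, and let $P$ consist of those in $\mathcal E$. With probability at least $1-M^{-3}$, the last cell of Router$(P)$ contains fewer than $2n/M^3$ members of $P$.*

**Proof.** Write $\nu=\sum_k\pi_k\nu_k$, and let $\rho_k(V)$ be the center for $\nu_k$. For the analysis only, assign each $x\in P$ independently to component $k$ with probability $\pi_k\nu_k(F_x)/\nu(F_x)$.

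Call a training instance *$(k,V,j)$-stray* if it is in $P$, is assigned to $k$, and has $|\sqrt{N_V(x)}-\rho_k(V)|>w_j$. Each draw is stray with probability at most $2e^{-w_j^2/K}\le2M^{-12j}$. By Hoeffding's inequality and a union bound,
$$\text{for all }k,\ V\text{ and }j\le t,\text{ at most }3M^{-12j}n\text{ instances are }(k,V,j)\text{-stray},\tag{4}$$
except with probability $T2^m\sum_{j\le t}\exp(-2nM^{-24j})\le M^{-3}$. Assume (4).

We show that FindCell succeeds whenever at least $2n/M^3$ instances remain. Since $T\le M$, some component $k$ is assigned at least $2n/M^4$ of them. Follow this component down the tree. At a split, move to $Q^-$ if $\rho_k(V)+w_j\le u_{i+1}$. Otherwise $\rho_k(V)-w_j>u_i$, and we move to $Q^+$. In either case, the only instances of component $k$ that are lost are $(k,V,j)$-stray.

By Lemma 2.6 and (4), the total loss along any initial part of this path is at most
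$$\sum_{j\ge1}M^{4j+1}\cdot3M^{-12j}n\ \le\ 6M^{-7}n\ <\ n/M^4.$$
So no node on the path is discarded. The path is finite, and hence ends at a tame node. FindCell returns this node unless it finds another tame node first. $\square$

## 3 Performance

### 3.1 Performance of the Routed Index

In this subsection $t=\eta=1$, so that $\Lambda=O(K\log M(\log\log M)^2)$.

**Lemma 3.1** *Let $Q$ be tame, let $S$ be a set of features that are frequent in $Q$, and let $\lambda=\sum_{f\in S}p_Q(f)$. Then*
$$\min(1,\lambda)\le(\Lambda+2)\Pr\nolimits_Q[N_S>0].$$

**Proof.** We may assume $\lambda>0$. By (3),
$$E_QN_S^2=\sum_{f\in S}p_Q(f)\,E_{Q_f}N_S\le\lambda(2\lambda+\Lambda).$$
The Cauchy–Schwarz inequality gives
$$\Pr\nolimits_Q[N_S>0]\ge\frac{\lambda^2}{E_QN_S^2}\ge\frac{\lambda}{2\lambda+\Lambda}\ge\frac{\min(1,\lambda)}{\Lambda+2}.\qquad\square$$

**Proof of Theorem 2.3.** We begin with part (1). Put $G=(\Lambda+2)(1+2\ln M)$ and $\gamma=\delta/(4G+4)$.

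*Sampling.* A routed index whose routers obey the bounds of Lemma 2.6 is described by $\mathrm{poly}(M)$ bits. So for some $n=\mathrm{poly}(M)$, with probability at least $1-\delta/2$, the empirical fn, fp, size and work of every such index are within $\gamma$ of their true values. This includes all ordinary indices.

For each category $c$, run Router on the training instances with $c\notin Y_x$. Taking $n\ge M^{27}$, Lemma 2.7 applies to all categories with probability at least $1-\delta/2$. Assume that both events hold. Rates are empirical until the last step of the argument.

*Costs.* The *cost* of an edge $(c,Q,f)$ is the fraction of the whole sample on which it fires and $c\notin Y_x$. The fp of a routed index is at most its total cost.

Start with the default edge for each last cell, and with all edges $(c,Q,f)$ such that $Q$ is tame and $f$ is not frequent in $Q$. These initial edges cost at most
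$$|\mathcal C|\,(2M^{-3}+mM^{-3})\le2/M\le\delta/4.$$

*A cheap completion exists.* Fix an ordinary index $(S_c)$ attaining $\mathrm{fp}^*(\theta)$. For a tame cell $Q$ of category $c$, let $S$ be the set of features in $S_c$ that are frequent in $Q$, and let $\lambda=E_QN_S$. If $\lambda\le1$, take the edges $(c,Q,f)$ for $f\in S$. Otherwise take $(c,Q,\top)$. The cost is $\frac{|Q|}{n}\min(1,\lambda)$.

By Lemma 3.1, the set $J$ of all these edges has cost
$$W\le(\Lambda+2)(\mathrm{fp}^*(\theta)+\gamma).$$
Together with the initial edges, $J$ retrieves everything that $(S_c)$ retrieves. Its fn is therefore at most $\theta+\delta/2$.

*Greedy completion.* Let $D$ be the current fn minus $\theta+\delta/2$. The *gain* of an edge is the decrease in fn that it would cause, capped at $D$. While $D>\delta/4$, add an edge of positive gain with the least ratio of cost to gain.

The gains of the edges in $J$ sum to at least $D$. So the chosen edge costs at most $W\cdot\mathrm{gain}/D$. If the step changes $D$ to $D'>0$, this is at most $W\ln(D/D')$. The last step costs at most $W$. Initially $D\le|\mathcal C|$, so the added edges cost at most
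$$W\big(1+\ln(4|\mathcal C|/\delta)\big)\le W(1+2\ln M).$$

The final index has true fn at most $\theta+3\delta/4+\gamma\le\theta+\delta$. Its true fp is at most
$$\delta/4+G(\mathrm{fp}^*(\theta)+\gamma)+\gamma\le G\,\mathrm{fp}^*(\theta)+\delta.$$

For part (2), use $M_0$ in place of $M$ in the algorithm and in $G$. Run Router once, on the whole sample. The cost of an edge is now the fraction of the sample on which it fires, so total cost equals work. Start with no edges, and form $J$ as above from an index attaining $\mathrm{size}^*(\theta)$. Lemma 3.1 gives $W\le(\Lambda+2)(\mathrm{size}^*(\theta)+\gamma)$.

The set $J$ can miss a category retrieved by that index only on an instance that is in the last cell, or that has a feature which is not frequent in its cell. These instances add at most $y(2M_0^{-3}+mM_0^{-3})\le\delta/4$ to fn. Thus $J$ again has fn at most $\theta+\delta/2$. The greedy analysis applies unchanged, now starting from $D\le y$. $\square$

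### 3.2 Performance When Using Polynomial Classifiers

Tameness of higher order lets a low-degree polynomial reproduce a disjunction almost exactly. Set $\eta=\epsilon/3$, and let $t$ be the least odd integer with
$$t\ge8\Lambda\ln^2(8M^2).\tag{5}$$
Since $\Lambda$ depends on $t$ only through $h=O(\log(t\log M))$, we have $t=\tilde O(K\epsilon^{-1}\log^3M)$. Also $t\ge\Lambda\ge1/\eta$.

**Lemma 3.2** *Let $Q$ be tame and $S\subseteq\mathcal F$. There is a univariate polynomial $g$ of degree at most $t$ such that $g(0)\ge0$, $g(z)\ge1$ for all $z\ge1$, and*
$$E_Q\,g(N_S)\le(1+\epsilon)\Pr\nolimits_Q[N_S>0]+M^{-2}.$$

**Proof.** Write $N=N_S$ and $\lambda=E_QN$. For $1\le j\le t$,
$$E_QN^{j+1}=\sum_{A\in S^j}\frac{|Q_A|}{|Q|}\,E_{Q_A}N,$$
where tuples with empty $Q_A$ are omitted. The tuples that are not frequent contribute at most $m^{j+1}M^{-3j}\le1$. Applying (3) to the others gives
$$E_QN^{j+1}\le\big((1+\eta)\lambda+j\Lambda\big)E_QN^j+1.\tag{6}$$

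Suppose first that $\lambda\ge\Lambda/\eta$. Then (6) gives $E_QN^2\le(1+3\eta)\lambda^2$. Hence $\Pr_Q[N>0]\ge1/(1+\epsilon)$, and $g=1$ works.

Now suppose that $\lambda<\Lambda/\eta$, and put $B=4t\Lambda$. The coefficient in (6) is at most $3t\Lambda\le B-1$. Induction gives $E_QN^t\le B^t$.

Let $L=8B$, and let $\mathrm{Ch}_t$ be the Chebyshev polynomial of degree $t$. Define
$$q(z)=\mathrm{Ch}_t\!\left(\frac{L+1-2z}{L-1}\right),\qquad g(z)=\frac{q(0)-q(z)}{q(0)-1}.$$
For $v\ge1$ we have $\mathrm{Ch}_t(v)\ge\frac12(v+\sqrt{v^2-1})^t$. Together with (5), this gives
$$q(0)\ge\frac12\left(\frac{\sqrt L+1}{\sqrt L-1}\right)^t\ge\frac12e^{2t/\sqrt L}=\frac12e^{\sqrt{t/(8\Lambda)}}\ge4M^2.$$

For $1\le z\le L$ we have $|q(z)|\le1$. For $z>L$, the value $q(z)$ is negative because $t$ is odd. In that range, the bound $|\mathrm{Ch}_t(v)|\le(2|v|)^t$ for $|v|\ge1$ gives $|q(z)|\le(8z/L)^t=(z/B)^t$. Thus $g(0)=0$, and for all $z\ge1$,
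$$1\le g(z)\le1+\frac{2+(z/B)^t}{q(0)-1}.$$
Taking expectations, $E_Q\,g(N)\le\Pr_Q[N>0]+3/(4M^2-1)$, which suffices. $\square$

**Proof of Theorem 2.4.** For each category $c$, run Router with the above $t$ and $\eta$ on the training instances with $c\notin Y_x$. Give each of its cells an unknown polynomial of degree at most $t$ in the feature indicators. Let $g_c(x)$ be the value at $x$ of the polynomial for the cell of $x$. Solve the linear program
$$\text{minimize }\ \frac1n\sum_x\sum_{c\notin Y_x}g_c(x)_+\qquad\text{subject to }\ \frac1n\sum_x\sum_{c\in Y_x}(1-g_c(x))_+\le\theta+\delta/2.$$
The retrieval rule draws $u$ uniformly from $[0,1]$ and returns every $c$ with $g_c(x)>u$. Its empirical fp and fn are at most the two displayed sums.

There are at most $\exp(M^{O(t)})$ possible routers, by Lemma 2.6. Within a fixed cell, the events $g_c(x)>u$ form a class of VC dimension at most $(m+1)^t$. Apply the VC theorem to each router, cell and category, and average over $u$. It follows that $n=M^{O(t)}$ samples make the empirical rates of every such rule accurate to within $\delta/8$, with probability at least $1-\delta/2$. These rules include the ordinary indices. Lemma 2.7 applies to all categories with probability at least $1-\delta/2$. Assume both events.

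Fix an index $(S_c)$ attaining $\mathrm{fp}^*(\theta)$. Use the polynomial $g(N_{S_c})$ of Lemma 3.2 in each tame cell, and the constant $1$ in each last cell. These functions are nonnegative on all instances, and are at least $1$ wherever the index retrieves $c$. They are therefore feasible. Their objective value is at most
$$(1+\epsilon)(\mathrm{fp}^*(\theta)+\delta/8)+|\mathcal C|(M^{-2}+2M^{-3})\le(1+\epsilon)\,\mathrm{fp}^*(\theta)+\delta/2.$$
The optimum of the program is no larger. Passing to true rates adds at most $\delta/8$ to each bound. The total time is $M^{O(t)}$. $\square$

### 3.3 Learning Disjunctions

With one category, an ordinary index is a monotone disjunction, and its classification error is $\mathrm{fn}+\mathrm{fp}$.

**Corollary 3.3** *Suppose that examples in $\{0,1\}^m$ are drawn from a mixture of $T$ product distributions and are labeled arbitrarily. Let OPT be the least error of a disjunction of literals. With probability at least $1-\delta$, one can learn a hypothesis with error at most*

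*(1) $\tilde O(\log^2(mT/\delta))\cdot\mathrm{OPT}+\delta$, in time $\mathrm{poly}(m,T,1/\delta)$;*

*(2) $(1+\epsilon)\,\mathrm{OPT}+\delta$, in time $\exp(\tilde O(\epsilon^{-1}\log^4(mT/\delta)))$.*

*The hypothesis in (2) is randomized.*

**Proof.** Use all $2m$ literals as features. By Lemma 2.1, $K=1$. Run Theorem 2.3(1) or Theorem 2.4 with accuracy $\delta/8$, for each value of $\theta$ on a grid of step $\delta/8$ covering $[0,1]$.

One grid value exceeds the fn of the best disjunction by between $0$ and $\delta/8$. For that value, $\mathrm{fp}^*(\theta)$ is at most the fp of that disjunction. So this run meets the stated bound with $3\delta/8$ in place of $\delta$. Estimate the errors of all runs to within $\delta/4$ on a fresh sample, and return the best. $\square$

### 3.4 Remarks on the Assumption

Theorems 2.3(1) and 2.4 use Lemma 2.7 only for the events $c\notin Y_x$. It therefore suffices that, for each category, the instances *outside* it come from a $(T,K)$-mixture. The instances inside it may have any distribution.

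The learner can also check its own guarantee. Tameness is verified on the sample, and the assumption serves only to make the last cells small. On an arbitrary distribution, Theorems 2.3(1) and 2.4 remain valid once we add one observable term to the bound on fp. That term is the fraction of the sample left in the last cell, summed over the categories.

## 4 Related Work

Recall systems and the index learning problem are due to Madani et al. [MGKS07]. For one category, the problem with no false negatives is Red-Blue Set Cover [CDKM00]. Chlamtáč, Makarychev and Vakilian [CMV23] give an $\tilde O(m^{1/3})$-approximation, also when false negatives are allowed. They prove hardness of about $m^{1/4}$ under the Hypergraph Dense-vs-Random conjecture of [CDM17]. For agnostic learning of disjunctions under arbitrary distributions, Awasthi, Blum and Sheffet [ABS10] obtain the factor $O(m^{1/3+\epsilon})$ in polynomial time. Diakonikolas, Kane and Ren [DKR25] obtain error $\mathrm{OPT}+\epsilon$ in time $\exp(\tilde O(m^{1/3}\log(1/\epsilon)))$.

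Under distributional assumptions, the main tool has been polynomial regression [KKMS08]. Blais, O'Donnell and Wimmer [BOW10] extend it to arbitrary product distributions and to mixtures of a constant number of them. Feldman and Kothari [FK15] learn disjunctions under symmetric distributions in time $m^{O(\log(1/\epsilon))}$, and show that low-degree polynomials alone do not suffice there. Symmetric distributions are $(m+1,1)$-mixtures, and their bound is better than Theorem 2.4 in that case. There the appropriate cells, the Hamming layers, are known in advance. We know of no earlier polylogarithmic factor or quasi-polynomial approximation scheme for polynomially many unknown components.

One could try to learn the mixture first, but the general algorithms of [FOS08, CM19] take time exponential in $T$. We instead borrow from list-decodable estimation. Overlapping splits controlled by the sum of squared sizes are due to Diakonikolas, Kane and Stewart [DKS18], who use them to estimate Gaussian means. The parts that are specific to this paper are condition (2), the extraction of a count test from any violation of it, and the use of the resulting cells to compete with every index.

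The remaining tools are standard. The greedy analysis is that of partial cover [Sla97]. Approximating a disjunction by Chebyshev polynomials goes back to Nisan and Szegedy [NS94]. One-sided approximations were combined with linear programming by Kanade and Thaler [KT14].

Partitioning the inputs before selecting candidate labels is an established practical technique, for example in the label partitioning of Weston, Makadia and Yee [WMY13]. Theorems 2.2 and 2.3 give a complexity-theoretic reason for it.

## 5 Summary

We studied index learning when the features come from a mixture of many concentrated distributions and the labels are arbitrary. Ordinary indices remain hard to approximate in this setting. After a learned routing step, greedy set cover comes within a polylogarithmic factor of the best index in polynomial time. Polynomial classifiers within the cells reach the factor $1+\epsilon$ in quasi-polynomial time. It remains open whether a constant factor is possible in polynomial time, whether the router can be made small enough for practical use, and whether any subpolynomial factor is achievable for arbitrary distributions.
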